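# Optimal Linear Convergence in Byzantine-Resilient Decentralized Sparse Regression: The Exact First-Order Factor for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

[Li, 2024] states a linear rate for Byzantine-resilient decentralized sparse M-estimation, with a contraction factor that involves neither the graph nor the sample size. We determine the best possible factor for sparse linear regression with isotropic Gaussian designs. Let each node hold $n$ samples, and let the target in $\mathbb R^p$ have at most $s$ nonzero entries. Let $\ell_{ij}\ge1$ count the iterations a message needs between nodes $i$ and $j$ of a connected component of honest nodes. The optimal factor is the root of
$$\frac ns\,\lambda_{\max}\big[(\rho^{2\ell_{ij}})_{i,j}\big]=1 .$$
Our lower bound is nonasymptotic. It covers every method that accesses the designs through matrix–vector products, with unlimited messages, when $s$ is large compared with the number of products. We match it against omniscient attackers on any fixed, known graph, as $s\to\infty$ with $n/s$ fixed. The node must stay connected to a large enough multiple of $s\log(ep/s)$ samples when any two admissible Byzantine sets are deleted. Under these conditions the factor does not depend on $p$, and lying nodes worsen it no more than silent ones. The matching method may use a number of parallel products that is exponential in the number of nodes.

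**Keywords:** Byzantine robustness, decentralized learning, sparse regression, first-order lower bounds, linear convergence.

## 1 Introduction

A guarantee for decentralized estimation usually has two parts: a statistical error, and an optimization error that decays geometrically. The contraction factor of the second part determines how often each node must pass over its data and talk to its neighbors.

In high dimensions this factor is itself a statistical quantity. A node with fewer samples than unknowns can make progress only with information from other nodes. That information was computed at older, less accurate iterates, and Byzantine nodes may alter it on the way. We compute the combined cost of these effects.

**Linear convergence under Byzantine attacks** The SLBRN algorithm of [Li, 2024] combines gradient tracking, robust aggregation and a proximal step. Theorems 1 and 2 of that paper bound the error of node $j$ by $\rho^T\|\theta_j^0-\theta^*\|_2$ plus statistical terms. For an $L_F$-smooth and $\lambda_F$-strongly convex population loss, the factor is $\rho=L_F/(L_F+\lambda_F)$. For least squares with isotropic covariates it equals $1/2$ on every graph. One of the statistical terms is $\chi=O_p(Dp/\sqrt n)$, where $D$ is the size of the parameter space, and it persists on noiseless data.

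We ask how far $\rho$ can be improved and whether $\chi$ is needed. We work in the Gaussian regression model of that paper's simulations, without the intercept.

**Main results** Let $\mathcal H$ be the honest component of node $j$, and suppose it holds more than $s$ samples. Let $\rho_*$ be the root of the equation in the abstract.

(i) Theorem 1 bounds the error of every first-order method from below, at each node and each iteration, by an explicit recursion. For large $s$ the error is at least a constant multiple of $\rho_*^TD$. This holds even if the method is told the support and the Byzantine set.

(ii) Suppose the Byzantine set is known or empty, the graph is fixed, and $s\to\infty$ with $n/s$ fixed. Theorem 2 gives a method with one pass over the data per iteration. For dense targets and positive noise it attains the recursion, including its constant. For sparse targets it attains every factor above $\rho_*$, provided $\mathcal H$ holds at least $1024\,s\log(ep/s)$ samples.

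(iii) In the same limit, let the attackers be unknown and omniscient. Theorem 3 gives error $C\{(\rho_*+\eta)^TD+\sigma\}$ for any $\eta>0$, where $\sigma$ is the noise level. The sample condition must now hold after a second admissible Byzantine set is deleted. For dense targets the condition is that more than $s$ samples remain, and this threshold is sharp (Proposition 1).

**Contributions** In this model and regime, the results have three consequences.

- The optimal factor is governed by the growth of neighborhoods. With two exchanges per iteration, as in SLBRN, it is $\sqrt{s/(n|\mathcal H|)}$ when $\mathcal H$ has diameter at most two. On a ring it is at least $(1+5n/s)^{-1/2}$. It can therefore lie far below or far above $1/2$.
- Ignorance of the support and of the Byzantine set costs a number of extra iterations that does not grow with the target accuracy.
- No persistent error proportional to $D$ is necessary.

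**Organization** Section 2 discusses earlier work. Section 3 gives the lower bound and a matching method for a known honest network. Section 4 treats unknown attackers, and Section 5 concludes. Examples, lemmas and proofs are in Appendices A, B and C.

**Notation** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\theta\|_0$ for the number of nonzero entries. For a subspace $V$, the projections onto $V$ and its complement are $P_V$ and $P_V^\perp$. The map $H_s$ keeps the $s$ entries of largest magnitude. We put $\mathsf L=\log(ep/s)$. For vectors, $o_p$ and $O_p$ refer to the norm. "With high probability" means with probability tending to one.

## 2 Related work

### 2.1 Centralized learning

For Byzantine-robust estimation with a server, [Yin et al., 2018] gave statistical upper and lower bounds, and [Wang et al., 2026] treat sparse models. These works do not determine the optimal contraction factor.

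Without attacks, [Celentano et al., 2020] and [Montanari & Wu, 2022] proved that Bayes approximate message passing (AMP) is optimal among Lipschitz first-order methods, for a fixed number of iterations in the proportional limit. On a complete graph our recursion is their state evolution for a Gaussian prior. We borrow orthogonalization of queries from the second paper, and Gaussian conditioning from [Bolthausen, 2014] and [Bayati & Montanari, 2011]. Rotation invariance is also a familiar tool in matrix–vector lower bounds [Braverman et al., 2020, Dereziński et al., 2026].

For sparse recovery from $n$ samples, projected gradient descent has a factor of order $\sqrt{s\mathsf L/n}$ [Oymak et al., 2018]. For a fixed signal distribution, nonconvex thresholding removes the logarithm from the low-noise behavior of AMP [Zheng et al., 2017]. We prove a version of this effect that is uniform over sparse vectors and holds with network delays.

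### 2.2 Decentralized learning

The lower bounds of [Scaman et al., 2017] use local objectives chosen in the worst case, so they do not apply to identically distributed data. For sparse regression, [Maros et al., 2022] proved linear convergence of gradient tracking, with a communication cost inversely proportional to the spectral gap.

The closest results on the role of the graph concern particular algorithms. [Vogels et al., 2022] computed the exact rate of decentralized SGD on isotropic Gaussian quadratics with fresh samples, and showed that the spectral gap does not describe it. [Takeuchi, 2023] proved state evolution for a decentralized AMP on trees.

For Byzantine networks, [Gaucher et al., 2024] give spectral breakdown conditions for robust gossip. Deleting two candidate fault sets is a classical device in reliable communication [Dolev, 1982, Pelc & Peleg, 2005, Pagourtzis et al., 2014]. [Mallick & Chebolu, 2026] use a related construction for hypothesis testing. Our validation step and Proposition 1 adapt this device.

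To our knowledge, the optimal factor for this statistical model on a general graph was not known, even without attacks.

## 3 The optimal convergence factor

### 3.1 Problem formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $m$ nodes, and let $\mathcal B$ be the Byzantine set.

**Assumption 1** (Gaussian model)**.** *Node $i$ holds $X_i\in\mathbb R^{n\times p}$ and $Y_i=X_i\theta^*+\sigma\epsilon_i$. All entries of the $X_i$ and $\epsilon_i$ are independent standard Gaussians. The target satisfies $\|\theta^*\|_0\le s\le p$ and $\|\theta^*\|\le D$.*

**Definition 1** (First-order method)**.** *In a first-order method of width $K$ with $h$ exchanges, node $i$ initially knows $Y_i$. In each iteration it does the following, in order.*

1. *It chooses up to $K$ right queries $v\in\mathbb R^p$ and receives the products $X_iv$.*
2. *It chooses up to $K$ left queries $w\in\mathbb R^n$ and receives the products $X_i^\top w$.*
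3. *It takes part in $h$ synchronous exchanges of messages with its neighbors.*

*Queries, messages and the output $\theta_i^T$ after $T$ iterations are arbitrary measurable, possibly randomized, functions of what the node has seen.*

The gradient of any loss of the residuals costs one product of each kind. For such losses, both algorithms of [Li, 2024] have $K=1$ and $h=2$, whichever aggregation rule is used.

For $j\notin\mathcal A\subseteq\mathcal V$, let $\mathcal H_j(\mathcal A)$ be the component of $j$ in $\mathcal G-\mathcal A$. Fix an honest component $\mathcal H=\mathcal H_j(\mathcal B)$ and put
$$N=|\mathcal H|,\qquad \delta=\frac ns,\qquad \ell_{ik}=\max\Big\{1,\Big\lceil \frac{\operatorname{dist}_{\mathcal H}(i,k)}h\Big\rceil\Big\},\qquad \bar\ell=\max_{i,k}\ell_{ik}.$$
A product computed at $i$ in iteration $t$ can first affect the right queries of $k$ in iteration $t+\ell_{ik}$. These lags satisfy the triangle inequality.

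**Definition 2** (Network factor)**.** *Let $M(\rho)=\delta\,(\rho^{2\ell_{ik}})_{i,k\in\mathcal H}$. If $\delta N>1$, then $\rho_*=\rho_*(\mathcal H)$ is the unique root in $(0,1)$ of*
$$\lambda_{\max}(M(\rho))=1. \tag{1}$$

The root exists and is unique because the Perron eigenvalue increases continuously and strictly from $0$ to $\delta N$.

With $\psi(q)=q/(1+\sigma^2q)$, define for all $j\in\mathcal H$ and $t\ge0$
$$q_j^t=D^{-2}+\delta\sum_{i\in\mathcal H:\ \ell_{ij}\le t}\psi\big(q_i^{\,t-\ell_{ij}}\big). \tag{2}$$
In particular $q_j^0=D^{-2}$. We think of $q_j^t$ as a precision, that is, an inverse squared error. Each node contributes to it according to the precision that node had when its information left.

### 3.2 Precision tracking method

Algorithm 1 turns each pass over the data into a new noisy observation of $\theta^*$. Nodes relay these observations and weight them by precision.

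The algorithm uses a denoiser $\mathsf D(z,\pi)$. If $p=s$, let
$$\mathsf D(z,\pi)=\frac{D^2\pi}{1+D^2\pi}\,z. \tag{3}$$
If $p>s$, put $\tau=(s\pi)^{-1/2}$ and fix a threshold $\Lambda\ge1$. Set to zero all entries of $z$ of magnitude at most $\Lambda\tau$. Then let $\mathsf D(z,\pi)$ be the projection of the result onto the ball
$$\big\{\theta:\ \|\theta-H_s(z)\|\le8\tau\sqrt{s\mathsf L}\big\}. \tag{4}$$
Thresholding is efficient at most noise levels. The projection limits the loss at the remaining ones.

---

**Algorithm 1** Precision tracking on $\mathcal H$

**Input:** $T,s,D,\Lambda$. Each node holds out $T$ disjoint blocks of $\lceil\sqrt n\rceil$ rows, and $(X,Y)$ denotes its remaining rows. Node $j$ starts with $V=W=\{0\}$, $\mu=\theta_j^0=z_j^0=0$ and $\omega_j^0=0$.

**for** $t=1,\dots,T$, each node $j$ **do**

**Step 1: Local pass**

- Let $v$ be the normalization of $P_V^\perp\theta_j^{t-1}$, and compute $X_jv$. Let $\hat\beta$ be the average of $[Y_j]_k[X_jv]_k$ over the rows $k$ of held-out block $t$. Update $V\leftarrow V+\mathbb Rv$ and $\mu\leftarrow\mu+\hat\beta v$.
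- From the stored products form $R=P_W^\perp(Y-X\mu)$. Let $w$ be its normalization, and compute $X^\top w$. Update $W\leftarrow W+\mathbb Rw$.
- Set $\hat f=1/\max\{1/n,\ \|Y\|^2/n-\|\mu\|^2\}$ and $\hat a=\hat f\|R\|$. Update
$$z_j^t=z_j^{t-1}+\hat a\big(\hat a\mu+P_V^\perp X^\top w\big),\qquad \omega_j^t=\omega_j^{t-1}+\hat a^2 .$$

**Step 2: Aggregation**

- Relay the pairs $(z_i,\omega_i)$ along shortest paths of $\mathcal H$. Summing over $i$ with $\ell_{ij}\le t$, set
$$\pi_j^t=\frac1s\sum_i\omega_i^{\,t+1-\ell_{ij}},\qquad \bar z_j^t=\frac1{s\pi_j^t}\sum_iz_i^{\,t+1-\ell_{ij}},\qquad \theta_j^t=\mathsf D(\bar z_j^t,\pi_j^t).$$

**end for**

**Output:** $\theta_j^T$. Undefined quantities, such as the normalization of $0$, are set to zero.

---

### 3.3 Complexity analysis

Algorithm 1 has width one. Apart from relaying, an iteration costs each node $O(np+T(n+p)+Np)$ operations. In each exchange, a node sends each neighbor at most $N$ vectors and $N$ scalars. The algorithm does not use $\sigma$.

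### 3.4 Convergence analysis

**Theorem 1** (Lower bound)**.** *Under Assumption 1, let $\theta^*$ be uniform on the sphere of radius $D$ in the first $s$ coordinates, and let the Byzantine nodes send only zeros. Suppose $s>5KNT$, and put $\kappa=(1-5KNT/s)^{-1}$. Then every first-order method of width $K$ with $h$ exchanges satisfies, for all $j\in\mathcal H$,*
$$\mathbb E\,\|\theta_j^T-\theta^*\|^{-2}\le\kappa^{T+1}q_j^T. \tag{5}$$
*If $\delta N>1$, then*
$$q_j^T\le\min\Big\{\frac{\rho_*^{-2T-4\bar\ell}}{(\delta N-1)D^2},\ \ \frac1{D^2}+\frac{\delta N}{\sigma^2}\Big\}. \tag{6}$$
*If $\delta N\le1$, then $q_j^T\le(T+1)/D^2$.*

**Remark.** The proof is in Appendix C.1. By Jensen's inequality, the mean squared error is at least $\kappa^{-T-1}/q_j^T$. By Markov's inequality, the squared error falls below $\varepsilon$ times this value with probability at most $\varepsilon$. The factor $\kappa^{T+1}$ tends to one when $KNT^2=o(s)$.

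The bound for $\sigma=0$ also holds under any error distribution independent of the design, since nodes could add such errors themselves. Some restriction on $KNT$ is necessary. Left queries can read $K$ rows per iteration, and $2s$ noiseless rows determine $\theta^*$.

**Assumption 2** (Proportional regime)**.** *The graph, $h$, $T$, $D$ and $\sigma$ are fixed, while $s\to\infty$ and $n/s\to\delta\in(0,\infty)$. The targets form an arbitrary deterministic sequence. The quantities $\rho_*$ and $q_j^t$ are evaluated at the limiting $\delta$.*

**Theorem 2** (Convergence on a known honest network)**.** *Suppose Assumptions 1 and 2 hold with $\sigma>0$, and run Algorithm 1 on $\mathcal H$.*

*(a) If $p=s$, then $\|\theta_j^T-\theta^*\|^2\le1/q_j^T+o_p(1)$.*

*(b) Suppose that $p=s$ and $\delta N>1$, or that $\delta N\ge1024\,\mathsf L$. For every $\rho\in(\rho_*,1]$ and every sufficiently large $\Lambda$, there is a constant $C$ such that, with high probability,*
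$$\|\theta_j^T-\theta^*\|\le C(\rho^TD+\sigma). \tag{7}$$
*Neither $\Lambda$ nor $C$ depends on $T$, $D$, $\sigma$ or $\theta^*$.*

**Remark.** The proof is in Appendix C.2. By (5), no method of fixed width can replace $1/q_j^T$ in (a) by a smaller number. By (5) and (6), no such method can satisfy (7) for all $T$ and $\sigma$ with $\rho<\rho_*$. Hence $\rho_*$ is the optimal factor.

Theorem 1 does not contradict the bounds stated in [Li, 2024], because $Dp/\sqrt n$ exceeds $D$ in this regime. It shows that once $\chi$ is removed, no factor below one can hold for all graphs and sample sizes (see Appendix A).

## 4 Unknown Byzantine nodes

### 4.1 Problem formulation

The nodes now know $\mathcal G$ and a family $\mathfrak F$ of admissible Byzantine sets, but not the true set $\mathcal B\in\mathfrak F$. The attackers know $\theta^*$, all data and all random choices. They may send different messages to different neighbors. A node knows which neighbor sent each message.

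For $j\notin\mathcal B$, define
$$\underline N_j=\min_{\mathcal A\in\mathfrak F,\ j\notin\mathcal A}\big|\mathcal H_j(\mathcal A\cup\mathcal B)\big|.$$

**Assumption 3** (Enough data after two deletions)**.** *Either $p=s$ and $\delta\underline N_j>1$, or $\delta\underline N_j\ge1024\,\mathsf L$.*

In [Li, 2024], at most a fraction $\alpha<1/2$ of each closed neighborhood is Byzantine. If that of $j$ has $m_j$ nodes, then $\underline N_j\ge(1-2\alpha)m_j$. So it suffices that $(1-2\alpha)\delta m_j\ge1024\,\mathsf L$.

### 4.2 Validated precision tracking method

Algorithm 2 runs one copy of Algorithm 1 for each admissible set. The attackers cannot affect the copy for $\mathcal B$. A single validation at the end finds a candidate that is as accurate as that copy, up to a constant.

---

**Algorithm 2** Validated precision tracking

**Input:** $T,s,D,\Lambda,\eta,\mathfrak F$. If $T\le2m$, output $0$. Otherwise each node first adds independent $N(0,\eta^{2T}D^2)$ noise to its responses.

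**Step 1: Parallel runs.** For every $\mathcal A\in\mathfrak F$, run Algorithm 1 for $T-2m$ iterations on each component of $\mathcal G-\mathcal A$, ignoring messages from $\mathcal A$. Node $j\notin\mathcal A$ applies $H_s$ to its output and obtains $\vartheta_j^{\mathcal A}$.

**Step 2: Validation.** For all $\mathcal A,\mathcal A'\in\mathfrak F$ not containing $j$, and each $i\in\mathcal H_j(\mathcal A\cup\mathcal A')$, node $j$ sends $\vartheta_j^{\mathcal A}$ to $i$ along a fixed simple path in that component. Node $i$ returns $\|Y_i-X_i\vartheta_j^{\mathcal A}\|$ along the same path. A message is accepted only from the preceding node of its path. The score of $\mathcal A$ is the largest report over all $\mathcal A'$ and $i$, with missing reports counted as $+\infty$.

**Output:** $\theta_j^T$ is a candidate $\vartheta_j^{\mathcal A}$ of smallest score.

---

Step 2 takes at most $2m$ iterations. The width is at most $m|\mathfrak F|^2$, which is independent of $s$ and $T$, so Theorem 1 applies to this method.

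**Theorem 3** (Convergence under omniscient attacks)**.** *Fix $\mathcal G,\mathfrak F,h,\delta$ and $\eta\in(0,1)$. There are $\Lambda$ and $C$, depending only on these, with the following property. Let Assumptions 1 and 2 hold with $\sigma\ge0$. Let $\mathcal B\in\mathfrak F$, and let $j\notin\mathcal B$ satisfy Assumption 3. Then the output of Algorithm 2 is $s$-sparse. With high probability, simultaneously for all attacks,*
$$\|\theta_j^T-\theta^*\|\le C\Big\{\big(\rho_*(\mathcal H_j(\mathcal B))+\eta\big)^TD+\sigma\Big\}. \tag{8}$$

**Proposition 1** (Necessity of a two-deletion condition)**.** *Under Assumption 1, let $\mathcal A,\mathcal B\in\mathfrak F$ avoid $j$, and suppose $\mathcal S=\mathcal H_j(\mathcal A\cup\mathcal B)$ has $n|\mathcal S|<s$. For every method, first-order or not, and every $T$, there are a target and an attack by $\mathcal A$ or by $\mathcal B$ such that*
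$$\mathbb E\|\theta_j^T-\theta^*\|^2\ge D^2\big(1-n|\mathcal S|/s\big).$$

**Remark.** The proofs are in Appendices C.3 and C.4. For dense targets they settle every case except $\delta\underline N_j=1$. The graph with two admissible sets deleted decides whether convergence can be guaranteed. The graph with only the true set deleted decides its speed.

## 5 Conclusion

For isotropic Gaussian regression in the proportional regime, and under Assumption 3, equation (1) gives the best linear factor of any first-order method under Byzantine attacks. It depends only on $n/s$ and on the lags between honest nodes.

The upper bounds take $s\to\infty$ for each fixed graph and $T$, and their constants depend on the graph. Algorithm 2 enumerates $\mathfrak F$, and we do not know whether polynomial width suffices in general. For sparse targets, a factor of order $\mathsf L$ separates Assumption 3 from Proposition 1. Correlated designs remain open.

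## A Network examples

**Proposition 2.** *Suppose $\delta N>1$. For integers $r\ge1$, let $\mathsf v(r)=\max_k|\{i:\ell_{ik}\le r\}|$. Then*
$$\frac14\max_r\frac{\log(\delta\mathsf v(r))}r\ \le\ \log\frac1{\rho_*}\ \le\ \max_r\frac{\log(2\delta\mathsf v(r))}r .$$

*Proof.* Write $\rho=\rho_*$. On a set $\{i:\ell_{ik}\le r\}$, all entries of $M(\rho)$ are at least $\delta\rho^{4r}$. Hence $1\ge\delta\mathsf v(r)\rho^{4r}$, which gives the left inequality.

Let $\Gamma$ denote the right side, and suppose $\rho<e^{-\Gamma}$. Then every row sum of $M(\rho)$ is at most
$$(1-\rho^2)\sum_{r\ge1}\rho^{2r}\delta\mathsf v(r)\le\frac{1-\rho^2}2\sum_{r\ge1}\rho^r=\frac{\rho(1+\rho)}2<1.$$
This contradicts (1). □

The following examples take $h=2$ and $\delta N>1$.

**Dense networks.** All lags are at least one, so $\rho_*^2\ge s/(nN)$. Equality holds when $\mathcal H$ has diameter at most two. Suppose a node of $\mathcal H$ has $m_i$ nodes in its closed neighborhood, of which $b_i$ are Byzantine. The honest ones have pairwise lag one, so $\rho_*^2\le s/(n(m_i-b_i))$. One large neighborhood thus improves the factor of its whole component.

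**Rings.** On an honest ring, all rows of $M(\sqrt x)$ have the same sum. This sum is at most $\delta\{x+4x/(1-x)\}$ and tends to that value as the ring grows. Therefore $\rho_*^2\ge1/(1+5\delta)$ on every ring, and the limit for long rings is at most $1/(1+4\delta)$. For $n\le s$ and long rings, $1-\rho_*$ is of order $n/s$, although the spectral gap tends to zero.

## B Technical lemmas

We use two standard facts [Davidson & Szarek, 2001].

**(F1)** If $F$ is 1-Lipschitz and $g$ is a standard Gaussian vector, then $F(g)-\mathbb EF(g)$ is sub-Gaussian with variance proxy one.

**(F2)** Let $Z$ be a $k\times l$ standard Gaussian matrix. Each of the events $\|Z\|>\sqrt k+\sqrt l+t$ and $\min_{\|x\|=1}\|Zx\|<\sqrt k-\sqrt l-t$ has probability at most $e^{-t^2/2}$.

Consider a sequence of queries to the nodes, each determined by the responses, the earlier answers and independent randomness. Put $\widetilde X_i=[X_i,\epsilon_i]$, and view $\mathbb R^p$ as a subspace of $\mathbb R^{p+1}$. Let $\mathcal F$ be generated by $\theta^*$, the responses, the independent randomness used so far, and the past products $X_iv$ and $\widetilde X_i^\top w$.

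Fix a node and drop its index. Let $V$ and $W$ be the spans of its past right and left queries, and define
$$r=(P_V^\perp\theta^*,\sigma),\qquad f=\|r\|^{-2},\qquad u=f\,P_W^\perp\widetilde Xr .$$
These are $\mathcal F$-measurable, since $\widetilde Xr=Y-XP_V\theta^*$. In our applications $r\ne0$ almost surely. Primes denote values after the next query.

**Lemma 1.** *(a) After a right query,*
$$u'=u+\sqrt{f'-f}\;P_W^\perp\xi,$$
*where $\xi$ is standard Gaussian and independent of $\mathcal F$.*

*(b) After a left query with a unit vector $w\perp W$, put $a=\langle w,u\rangle$. Then $u'=u-aw$ and $\|u'\|^2=\|u\|^2-a^2$. Moreover,*
$$P_V^\perp\widetilde X^\top w=a\,r+P^\perp_{V+\mathbb Rr}\,\tilde g, \tag{9}$$
*where $\tilde g$ is standard Gaussian and independent of $\mathcal F$. The vectors $\tilde g$ of different queries are independent.*

*Proof.* Given $\mathcal F$, the blocks $P_W^\perp\widetilde XP^\perp_{V+\mathbb Rr}$ of the nodes are independent standard Gaussian matrices on the indicated subspaces. Initially this holds because $Y=\widetilde X(\theta^*,\sigma)$. Each later query reveals at most one row or column of one block, in an $\mathcal F$-measurable orthonormal basis. This preserves the property.

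For (a), we have $\langle r',r\rangle=\|r'\|^2$. So $f'r'-fr$ is orthogonal to $V+\mathbb Rr$ and has squared norm $f'-f$. Apply the block to this vector.

For (b), the component of $\widetilde X^\top w$ along $r$ is $f\langle w,\widetilde Xr\rangle r=ar$. Its component orthogonal to $V+\mathbb Rr$ is a row of the block. Complete that row to $\tilde g$ with new independent Gaussians on $V+\mathbb Rr$, and include these in $\mathcal F$ from then on. The formulas for $u'$ follow from its definition. □

**Lemma 2.** *Let $p=s$, and let $\theta^*$ be uniform on a sphere centered at $0$. Suppose each query is a function of the responses and the earlier answers. Let $S$ be the span of all right queries and all left answers so far, over all nodes. Given the responses and answers, the law of $\theta^*$ is invariant under the orthogonal maps that fix $S$ pointwise.*

*Proof.* Let $O$ act on $\Xi=(\theta^*,(X_i),(\epsilon_i))$ by $O\Xi=(O\theta^*,(X_iO^\top),(\epsilon_i))$. We show by induction that the conditional law of $\Xi$ is invariant under the group $\Gamma_S$ of maps fixing $S$. Initially this holds because the action preserves both the law of $\Xi$ and the responses.

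Condition on the past, so that the next query is fixed. A right answer $X_iv$ is invariant under the subgroup that fixes $v$. Conditioning on it therefore preserves invariance under that subgroup.

For a left query, represent $\Xi$ as $O\Xi_0$, where $\Xi_0$ has the current conditional law and $O$ is an independent Haar element of $\Gamma_S$. The answer is $y=Oy_0$, with $y_0$ determined by $\Xi_0$. Given $(\Xi_0,y)$, the map $O$ is uniform on $\{O\in\Gamma_S:Oy_0=y\}$. This law is invariant under left multiplication by $\Gamma_{S+\mathbb Ry}$. □

For Algorithm 1, define
$$f_i^t=\big\{\sigma^2+\operatorname{dist}^2\big(\theta^*,\operatorname{span}(\theta_i^0,\dots,\theta_i^t)\big)\big\}^{-1}.$$
This is nondecreasing in $t$ and lies between $f_0:=(D^2+\sigma^2)^{-1}$ and $\sigma^{-2}$.

**Lemma 3.** *Suppose Assumptions 1 and 2 hold, $\sigma>0$ and $p=O(s)$. For $1\le t\le T$,*
$$\pi_j^t=\delta\sum_{i:\ \ell_{ij}\le t}f_i^{\,t-\ell_{ij}}+o_p(1). \tag{10}$$
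*Let $\zeta=\sqrt{s\pi_j^t}\,(\bar z_j^t-\theta^*)$ and $g\sim N(0,I_p)$. For every deterministic sequence of 1-Lipschitz functions $F$,*
$$F(\zeta)=\mathbb EF(g)+o_p(\sqrt s). \tag{11}$$

*Proof.* Apply Lemma 1 to the $n-o(n)$ remaining rows, treating the held-out rows as independent randomness. After the right query of iteration $t$, node $i$ has $f=f_i^{t-1}$.

That query $v$ is independent of held-out block $t$. So $\hat\beta$ has conditional mean $\langle\theta^*,v\rangle$ and variance $O(n^{-1/2})$. It follows that $\mu=P_V\theta^*+o_p(1)$ and $\hat f=f+o_p(1)$. Since $\|\widetilde X\|=O_p(\sqrt s)$, we obtain $u=O_p(\sqrt s)$ and
$$\hat aw=\hat fR=u+o_p(\sqrt s).$$
Thus both $a$ and $\|u\|$ equal $\hat a+o_p(\sqrt s)$, and after the left query $u'=o_p(\sqrt s)$.

In the first iteration $u=f_i^0Y$, so $\hat a^2=nf_i^0+o_p(s)$. In iteration $t\ge2$, Lemma 1(a) gives $\hat a^2=n(f_i^{t-1}-f_i^{t-2})+o_p(s)$. Summing gives $\omega_i^t=nf_i^{t-1}+o_p(s)$, which proves (10).

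Let $g$ consist of the first $p$ coordinates of $\tilde g$. For a zero query, let it be a new Gaussian vector. The space $V+\mathbb Rr$ has bounded dimension and is independent of $\tilde g$. Hence (9) gives
$$\hat a\big(\hat a\mu+P_V^\perp X^\top w\big)=\hat a^2\theta^*+\hat ag+o_p(s).$$
By (10), $\pi_j^t\ge\delta f_0/2$ with high probability. Therefore $\zeta=Zc+o_p(\sqrt s)$, where $Z$ is the $p\times NT$ standard Gaussian matrix whose columns are the vectors $g$, and $c$ is a random unit vector.

For each fixed unit vector $c$, (F1) gives $F(Zc)=\mathbb EF(g)+O_p(1)$. An $\varepsilon$-net of the unit sphere in $\mathbb R^{NT}$ has size independent of $s$. Moving $c$ to the net changes $F(Zc)$ by at most $\varepsilon\|Z\|=\varepsilon\,O_p(\sqrt s)$. Letting $\varepsilon\to0$ proves (11). □

**Lemma 4.** *In the setting of Lemma 3, let $p>s$ and $\gamma\in(0,1)$. Suppose $\Lambda$ satisfies $8(p/s)\,\mathbb E(|g_1|-\Lambda/2)_+^2\le\gamma$. Put*
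$$U_j^t=\big|\{k:\ \gamma<s\pi_j^t(\theta_k^*)^2\le4\Lambda^2\}\big|.$$
*Then with high probability*
$$\pi_j^t\,\|\theta_j^t-\theta^*\|^2\le\min\big\{256\,\mathsf L,\ \ 1+6\gamma+4\Lambda^2U_j^t/s\big\}.$$

*Proof.* Write $\bar z=\theta^*+\tau\zeta$ with $\tau=(s\pi_j^t)^{-1/2}$, and let $I$ be the support of $\theta^*$. By (11), with high probability
$$\|\zeta_I\|^2\le(1+\gamma)s,\qquad \max_{|J|\le2s}\|\zeta_J\|\le4\sqrt{s\mathsf L},\qquad \sum_k\zeta_k^2\,\mathbb 1(|\zeta_k|>\Lambda)\le\gamma s. \tag{12}$$
For the second bound, every $J$ lies in one of at most $e^{2s\mathsf L}$ unions of two $s$-sets. So (F1) gives $\mathbb E\max_J\|g_J\|\le\sqrt{2s}+2\sqrt{s\mathsf L}$. For the third, the sum is at most $4\|(|\zeta|-\Lambda/2)_+\|^2$, and this norm is 1-Lipschitz in $\zeta$.

Let $\Delta=H_s(\bar z)-\theta^*$. From $\|\bar z-H_s(\bar z)\|\le\|\bar z-\theta^*\|$ we get $\|\Delta\|^2\le2\tau\langle\zeta,\Delta\rangle$. Since $\Delta$ is $2s$-sparse, $\|\Delta\|\le8\tau\sqrt{s\mathsf L}$. Thus the ball (4) contains $\theta^*$. This gives the first bound, and shows that the projection cannot increase the error of thresholding.

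Split the squared error of thresholding, in units of $\tau^2$, into four parts.

- Retained coordinates in $I$ contribute at most $(1+\gamma)s$.
- Retained coordinates outside $I$, and discarded coordinates with $|\theta^*_k|>2\Lambda\tau$, have $|\zeta_k|>\Lambda$ and error at most $4\zeta_k^2$. Together they contribute at most $4\gamma s$.
- Discarded coordinates with $|\theta_k^*|\le\sqrt\gamma\,\tau$ contribute at most $\gamma s$.
- The other discarded coordinates contribute at most $4\Lambda^2U_j^t$.

Adding these proves the second bound. □

## C Proof of theorems

### C.1 Proof of Theorem 1

*Proof.* Condition on the method's randomness and on the last $p-s$ columns of every design. Discarding the last $p-s$ output coordinates cannot increase the error. So we may assume that $p=s$ and that the method is deterministic.

Treat each output as a right query in iteration $T+1$. Orthonormalize each query against the same node's earlier queries of the same kind, and skip it if it becomes zero. This loses no information.

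Let $\Pi_i^t$ be the inverse squared distance from $\theta^*$ to the span of the right queries of node $i$ in iterations $1,\dots,t+1$. Then $\|\theta_j^T-\theta^*\|^{-2}\le\Pi_j^T$.

Fix $j$ and $0\le t\le T$. List in time order the queries of each $i\in\mathcal H$ in iterations up to $t+1-\ell_{ij}$. Append the right queries of $j$ in iteration $t+1$. By the triangle inequality for lags, each listed query is a function of the responses and of earlier listed answers. So Lemmas 1 and 2 apply to the list.

With $S$ as in Lemma 2, put
$$\theta^\perp=P_S^\perp\theta^*,\qquad \Pi=\|\theta^\perp\|^{-2},\qquad d=\dim S^\perp,\qquad \Phi=(d-2)\Pi .$$
The list has at most $2KNT+K$ queries. Hence $d-2\ge s-5KNT>0$ throughout, and $d\ge4$ before each query. The next two computations also show inductively that $\theta^\perp\ne0$ almost surely.

**Effect of a right query.** If $v\in S$, then $\Phi$ is unchanged. Otherwise $d'=d-1$. By Lemma 2, the direction of $\theta^\perp$ is uniform in $S^\perp$, given the responses, the answers and $\Pi$. So $\Pi/\Pi'$ has the conditional law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, whose reciprocal has mean $(d-2)/(d-3)$. Therefore
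$$\mathbb E\Phi'=\mathbb E\Phi. \tag{13}$$

**Effect of a left query.** The querying node has $V\subseteq S$. Projecting (9) onto $S^\perp\subseteq\mathbb R^s$ gives
$$P_S^\perp X^\top w=c\,\theta^\perp+g^\circ,\qquad c=a+\langle\tilde g,\ \Pi\theta^\perp-fr\rangle .$$
Here $g^\circ$ is the projection of $\tilde g$ onto the complement of $S+\mathbb R\theta^*$ in $\mathbb R^s$. That complement has dimension $d-1$ and is orthogonal to both $\theta^\perp$ and $r$. So, given $\mathcal F$, the variables $c$ and $g^\circ$ are independent, and $\mathbb E[\|g^\circ\|^{-2}\mid\mathcal F]=1/(d-3)$. Since $\langle\theta^\perp,r\rangle=1/\Pi$, we also have $\mathbb E[c^2\mid\mathcal F]=a^2+\Pi-f$.

Removing from $\theta^\perp$ its component along $c\theta^\perp+g^\circ$ gives
$$\Pi'=\Pi+c^2/\|g^\circ\|^2 .$$
As $d'=d-1$, it follows that
$$\mathbb E[\Phi'\mid\mathcal F]=(d-3)\Pi+a^2+\Pi-f\le\Phi+a^2. \tag{14}$$

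**Total contribution of one node.** For a fixed node, consider $\|u\|^2+\sum a^2$, where the sum runs over its past left queries. Initially its mean is $nf$. By Lemma 1, a left query leaves it unchanged, and a right query increases it by at most $n(f'-f)$ in conditional mean. Hence $\mathbb E\sum a^2\le n\,\mathbb Ef$ at every stage.

If $\ell_{ij}\le t$, then at the end of iteration $t+1-\ell_{ij}$ node $i$ has $f=\psi(\Pi_i^{t-\ell_{ij}})$. Since $\psi$ is concave, its listed left queries satisfy
$$\mathbb E\sum a^2\le n\,\psi\big(\mathbb E\Pi_i^{\,t-\ell_{ij}}\big). \tag{15}$$

**The recursion.** Initially $\Phi\le s/D^2$. At the end of the list, $\Phi\ge(s/\kappa)\Pi_j^t$. Combining (13), (14) and (15),
$$\mathbb E\Pi_j^t\le\kappa\Big\{D^{-2}+\delta\sum_{i:\ \ell_{ij}\le t}\psi\big(\mathbb E\Pi_i^{\,t-\ell_{ij}}\big)\Big\}.$$
The function $\psi$ is increasing, and $\psi(\lambda q)\le\lambda\psi(q)$ for $\lambda\ge1$. Induction on $t$ gives $\mathbb E\Pi_j^t\le\kappa^{t+1}q_j^t$, which proves (5).

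**Growth of the recursion.** The second bound in (6) follows from $\psi\le\sigma^{-2}$. For the remaining claims we may take $\sigma=0$, because $\psi(q)\le q$. If $\delta N\le1$, induction gives $q_j^t\le(t+1)/D^2$.

Let $\delta N>1$. Put $x=\rho_*^2$ and $c_0=D^{-2}/(\delta N-1)$, and set $q_j^t=0$ for $t<0$. Then $y_j^t=q_j^t+c_0$ satisfies
$$y_j^t=\delta\sum_{i\in\mathcal H}y_i^{\,t-\ell_{ij}}\qquad(t\ge0).$$
Let $\nu$ be the Perron vector of $M(\rho_*)$ with smallest entry one. The sequence $c_0\nu_jx^{-t-\bar\ell}$ satisfies the same recursion and is at least $c_0$ for $-\bar\ell\le t<0$. So it dominates $y_j^t$. All entries of $M(\rho_*)$ lie in $[\delta x^{\bar\ell},\delta]$, whence $\nu_j\le x^{-\bar\ell}$. This proves (6). □

### C.2 Proof of Theorem 2

*Proof.* **Part (a).** Write $\pi=\pi_j^t$. By (11),
$$\|\bar z_j^t-\theta^*\|^2=1/\pi+o_p(1),\qquad \langle\theta^*,\bar z_j^t-\theta^*\rangle=o_p(1).$$
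Then (3) gives
$$\|\theta_j^t-\theta^*\|^2\le\frac{D^2+D^4\pi}{(1+D^2\pi)^2}+o_p(1)=\frac1{D^{-2}+\pi}+o_p(1). \tag{16}$$
We have $f_i^0\ge\psi(q_i^0)$. Suppose $f_i^{t'}\ge\psi(q_i^{t'})-o_p(1)$ for all $i$ and $t'<t$. Then (10) gives $D^{-2}+\pi_j^t\ge q_j^t-o_p(1)$. By (16), the squared error is at most $1/q_j^t+o_p(1)$, and so $f_j^t\ge\psi(q_j^t)-o_p(1)$. Induction proves (a).

**Part (b).** Put $x=\rho^2$ and $\lambda=\lambda_{\max}(M(\rho))>1$. Choose $\gamma\in(0,1/10]$ with
$$(1-\gamma)^2\lambda\ge1+7\gamma .$$
In the sparse case $p/s\le e^{\delta N}$, so every large enough $\Lambda$ meets the condition of Lemma 4. Set $C_0=\delta N/4\ge256\,\mathsf L$, and call a pair $(i,t)$ *good* if $4\Lambda^2U_i^t\le\gamma s$. In the case $p=s$, set $C_0=2$ and call every pair good.

By (10), Lemma 4 and (16), the following hold with high probability for all $i$ and $1\le t\le T$:
$$1-\gamma\le\frac{\pi_i^t}{\delta\sum_{k:\,\ell_{ki}\le t}f_k^{\,t-\ell_{ki}}}\le1+\gamma, \tag{17}$$
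$$\pi_i^t\|\theta_i^t-\theta^*\|^2\le\begin{cases}C_0&\text{always},\\ 1+7\gamma&\text{if }(i,t)\text{ is good}.\end{cases} \tag{18}$$
The rest of the argument is deterministic. By (18), it suffices to prove
$$\pi_j^T\ge c\,\min\{\sigma^{-2},\ f_0x^{-T}\} \tag{19}$$
with $c>0$ independent of $T,D,\sigma$ and $\theta^*$.

For $T<2\bar\ell$, this follows from $\pi_j^T\ge(1-\gamma)\delta f_0$. Otherwise let $T'=T-\bar\ell$. By (17),
$$\pi_j^T\ge(1-\gamma)\,\delta\max_if_i^{T'}. \tag{20}$$
So we may assume that $f_i^t<\gamma/\sigma^2$ for all $i$ and $t\le T'$. Then
$$(1-\gamma)/f_i^t\le1/f_i^t-\sigma^2\le\|\theta_i^t-\theta^*\|^2 .$$
With (18), this gives for $1\le t\le T'$
$$f_i^t\ge\frac{1-\gamma}{C_0}\,\pi_i^t\quad\text{always},\qquad f_i^t\ge\frac{1-\gamma}{1+7\gamma}\,\pi_i^t\quad\text{if }(i,t)\text{ is good}. \tag{21}$$

**Number of bad pairs.** Only the sparse case needs an argument. Let $1\le t\le T-2\bar\ell$. By (17) and monotonicity, for all $i$ and $k$,
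$$\pi_k^{t+\bar\ell}\ge(1-\gamma)\delta\sum_lf_l^t\ge\frac{1-\gamma}{1+\gamma}\,\pi_i^t .$$
Applying (21), and then (17) again, gives
$$\pi_i^{t+2\bar\ell}\ge(1-\gamma)\delta\sum_kf_k^{t+\bar\ell}\ge\frac{(1-\gamma)^3}{1+\gamma}\,\frac{\delta N}{C_0}\,\pi_i^t\ge2\pi_i^t .$$
Also $\pi_i^t$ is nondecreasing in $t$. Hence each of the at most $s$ nonzero coordinates is counted in $U_i^t$ for at most
$$C_1=2\bar\ell\,\{1+\log_2(4\Lambda^2/\gamma)\}$$
values of $t$. So $\sum_tU_i^t\le sC_1$. There are therefore at most $C_2=4\Lambda^2NC_1/\gamma$ bad pairs, whatever $T$ and $\theta^*$ are.

**Growth of the precision.** Let $\nu$ be the Perron vector of $M(\rho)$ with largest entry one, and define
$$\phi_t=\min\{x^{t'}f_i^{t'}/\nu_i:\ i\in\mathcal H,\ 0\le t'\le t\}.$$
Then $\phi_{\bar\ell-1}\ge x^{\bar\ell}f_0$. For $\bar\ell\le t\le T'$, (17) gives
$$\pi_i^t\ge(1-\gamma)\,\phi_{t-1}\,\delta\sum_k\nu_kx^{\ell_{ki}-t}=(1-\gamma)\lambda\,\nu_ix^{-t}\phi_{t-1}.$$
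By (21) and the choice of $\gamma$, we have $\phi_t=\phi_{t-1}$ if all pairs at time $t$ are good. In any case $\phi_t\ge\phi_{t-1}/C_0$. Thus
$$\phi_{T'}\ge C_0^{-C_2}x^{\bar\ell}f_0,$$
where $C_2=0$ if $p=s$. Since $\max_if_i^{T'}\ge x^{-T'}\phi_{T'}$, inequality (20) proves (19). □

### C.3 Proof of Theorem 3

*Proof.* For $T\le2m$, the error is at most $D$, and (8) holds once $C\ge\eta^{-2m}$. Let $T>2m$. After noise is added, Assumption 1 holds with noise level $\sigma_1$, where $0<\sigma_1\le\sigma+\eta^TD$.

The graph has finitely many connected induced subgraphs. So one $\Lambda$ makes Theorem 2(b) valid, with $\rho=\min\{1,\rho_*+\eta\}$, on all of them that meet its hypothesis. By Assumption 3, these include $\mathcal H=\mathcal H_j(\mathcal B)$. Write $\varepsilon_T=(\rho_*(\mathcal H)+\eta)^TD+\sigma$. Below, $c$ and $C$ depend only on $\mathcal G,\mathfrak F,h,\delta$ and $\eta$.

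**Score of the true set.** The run for $\mathcal B$ involves only honest nodes. Applying $H_s$ at most doubles the distance to an $s$-sparse vector, and the $2m$ omitted iterations cost a constant factor. Theorem 2(b) therefore gives $\|\vartheta_j^{\mathcal B}-\theta^*\|\le C\varepsilon_T$ with high probability.

By (F2), with high probability $\|X_i\|\le C\sqrt s$ and $\|Y_i-X_i\theta^*\|\le C\sqrt s\,\sigma_1$ for all $i\in\mathcal H$. Every validation path for $\vartheta_j^{\mathcal B}$ avoids $\mathcal B$. So the score of $\mathcal B$ is at most $C\sqrt s\,\varepsilon_T$.

**Error of the selected candidate.** Let $\mathcal A$ be the selected set, and put $\mathcal S=\mathcal H_j(\mathcal A\cup\mathcal B)$. The reports for $\mathcal A$ with $\mathcal A'=\mathcal B$ travel only through honest nodes. They are thus the true residuals of the nodes in $\mathcal S$, and each is at most the score of $\mathcal B$. For the stacked design $X_{\mathcal S}$, this gives
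$$\|X_{\mathcal S}(\vartheta_j^{\mathcal A}-\theta^*)\|\le C\sqrt s\,\varepsilon_T. \tag{22}$$

We claim that, with high probability, $\|X_{\mathcal S}\Delta\|\ge c\sqrt s\,\|\Delta\|$ for every possible $\mathcal S$ and every $2s$-sparse $\Delta$. If $p=s$, this follows from (F2) and $\delta|\mathcal S|>1$. Otherwise $\sqrt{n|\mathcal S|}\ge31\sqrt{s\mathsf L}$ for large $s$. Apply (F2) with $t=3\sqrt{s\mathsf L}$, and take a union bound over the at most $e^{2s\mathsf L}$ unions of two $s$-sets and over the finitely many $\mathcal S$. This proves the claim.

The claim and (22) give (8). All the events used depend only on the honest data and the added noise, so the conclusion holds for all attacks at once. □

### C.4 Proof of Proposition 1

*Proof.* Draw $\theta$ uniformly from the sphere of radius $D$ in the first $s$ coordinates. Let $P$ project this space onto the row space of the first $s$ columns of $X_{\mathcal S}$, and put $\theta'=(2P-I)\theta$. The map $2P-I$ is an orthogonal involution. So $\theta'$ is also uniform and independent of the designs and errors, and it gives the nodes of $\mathcal S$ the same responses as $\theta$.

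Consider two executions with the same designs, errors and random choices. The first has target $\theta$ and Byzantine set $\mathcal B$. The second has target $\theta'$ and Byzantine set $\mathcal A$. Nodes of $\mathcal A\cap\mathcal B$ send zeros in both. Every other Byzantine node sends what it sends, as an honest node, in the other execution. This defines both executions by induction on the exchanges, and omniscient attackers can carry out either one.

All neighbors of $\mathcal S$ lie in $\mathcal S\cup\mathcal A\cup\mathcal B$. So the nodes of $\mathcal S$ have identical views in the two executions, and $j$ returns the same vector $\hat\theta$. Finally,
$$\mathbb E\|\hat\theta-\theta\|^2+\mathbb E\|\hat\theta-\theta'\|^2\ge\tfrac12\,\mathbb E\|\theta-\theta'\|^2=2D^2\big(1-n|\mathcal S|/s\big).$$
One of the two executions has the stated error on average over the target, and hence for some fixed target. □
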